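# Weak Recovery of Communities with the Help of a Hidden Auxiliary Latent Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-latent variable stochastic block model, the edges depend on a community label and on an independent auxiliary label. We ask when the communities can be estimated better than by chance, given that the auxiliary labels are of no interest and can be learned only in part. For binary labels and large average degree, we find the threshold in closed form, with any fraction of the auxiliary labels revealed. It shows that an auxiliary variable that is never observed can make communities recoverable below their own Kesten–Stigum threshold. We also find the optimal accuracy, apart from ties between the labels, and show that belief propagation is optimal once any positive fraction of the nodes is labeled. The results rest on a concavity inequality for a Gaussian channel with four inputs, proved without numerical computation.

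## I. Introduction

The edges of a network usually reflect several attributes of its nodes, only one of which may be of interest. Esmaeili and Nosratinia [1] model this by giving each node a community label $x_v$ and an independent auxiliary label $y_v$. They study exact recovery of $x$, which for hidden $y$ is also an instance of the partition recovery problem of Abbe and Sandon [2]. In that regime, every label that affects the graph can be learned at almost all nodes.

This paper considers weaker signals, for which neither label can be learned accurately, and asks when an estimate can be *correlated* with $x$. The binary model has three signal-to-noise ratios: $s_1$ for $x$, $s_2$ for $y$, and $s_3$ for their product. Without an auxiliary variable, the answer is the Kesten–Stigum condition $s_1>1$ [3]–[5]. With one, the condition $\max_i s_i>1$ ensures that something about the pair $(x,y)$ is recoverable [7], but this may be $y$ alone.

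We show that at large degree the threshold for $x$ is

$$
s_1+s_3+\sqrt{(s_1-s_3)^2+4\beta^2s_1s_3}=2,
$$

where $\beta\in[0,1]$ is the accuracy with which $y$ can be estimated on its own. Thus a graph whose only supercritical signal concerns $y$ may still reveal $x$, although $x$ and $y$ are independent. The difficult part is the converse. Estimates of $x$, $y$ and their product reinforce one another, and one must rule out that they sustain each other below the threshold. Lemma 1 does this for all parameters.

The closest earlier work concerns four symmetric communities, a one-parameter subfamily with $s_1=s_2=s_3$. Building on Sly [8], Mossel, Sly and Sohn [9] proved that the Kesten–Stigum threshold is exact there at every sufficiently large degree. Gu and Polyanskiy [10] proved uniqueness of the belief propagation fixed point when the signal exceeds that threshold by a margin. By symmetry, $x$ and $y$ become recoverable together in this subfamily, so the present question does not arise. Our results cover all three parameters. As the degree grows, they also remove the margin for four symmetric communities.

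Variational formulas for related models appear in [6], [11], [12], and [12] analyzes the stability of the uninformative solution. The algebraic form of our threshold occurs for two correlated spikes in the work of Li [13] and of Yang, Sen and Lu [14], with a fixed squared correlation in place of $\beta$. Here the three signals are pairwise uncorrelated, so those criteria reduce to $\max_i s_i>1$. The coupling $\beta$ is instead produced by the inference. Our comparison with trees and its Gaussian limit follow [4], [8], [15], and the use of held-out edges follows [16].

*Notation:* $*$ is the element-wise product, and $\mathbf 1$ and $\mathbf J$ are the all-one vector and matrix. Vector inequalities hold entrywise. $N,N_1,N_2,N_3$ are independent standard Gaussian variables. The $L$-fold iterate of a map $\Psi$ is $\Psi^L$.

## II. System Model

The labels $x_v,y_v\in\{\pm1\}$, $v\in[n]$, are independent and uniform. Write

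$$
\sigma_v=(x_v,\,y_v,\,x_vy_v)\in G\triangleq\{g\in\{\pm1\}^3:g_1g_2g_3=1\}.
$$

Given the labels, the edges of the graph $A$ appear independently with probabilities

$$
p_{uv}=\frac{d+\sqrt d\,R_{uv}}{n},\qquad R_{uv}\triangleq\sum_{i=1}^3 r_i\sigma_{u,i}\sigma_{v,i}.
$$

The vector $r\in\mathbb R^3$ is fixed and known, with $r_1\ne0$, and $s_i\triangleq r_i^2$. The average degree $d=d_n$ satisfies $d=n^{o(1)}$ and $\sqrt d\ge\max\{1,2\|r\|_1\}$. This includes constant and logarithmic degrees.

**Example 1.** The binary model of [1] has four edge probabilities. Write them as $q_0/n,\dots,q_3/n$, for pairs that differ in neither label, in $x$ only, in $y$ only, and in both. Then

$$
\begin{aligned}
4d&=q_0+q_1+q_2+q_3, & 4\sqrt d\,r_1&=q_0-q_1+q_2-q_3,\\
4\sqrt d\,r_2&=q_0+q_1-q_2-q_3, & 4\sqrt d\,r_3&=q_0-q_1-q_2+q_3 .
\end{aligned}
$$

Each $y_v$ is revealed independently with probability $\tau\in[0,1]$. The observation $\mathcal O$ consists of $A$ and these labels. When $\tau=0$, renaming $x*y$ as $y$ exchanges $r_2$ and $r_3$. We therefore **assume $s_2\ge s_3$ when $\tau=0$**, without loss of generality.

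For two distinct nodes $u,v$, define

$$
V_n\triangleq\mathbb E\big[\mathbb E[x_ux_v\mid\mathcal O]^2\big].
$$

Weak recovery of $x$ is *possible* if $\liminf V_n>0$ and *impossible* if $V_n\to0$. This agrees with the definition by overlap. Every estimator $\hat x\in\{\pm1\}^n$ has $\mathbb E(\hat x^Tx/n)^2\le\sqrt{V_n}+1/n$, and a posterior sample has $\mathbb E(\hat x^Tx/n)^2\ge V_n$.

We also use a richer observation $\mathcal O^\epsilon$. Here each node is, in addition, a *seed* independently with probability $\epsilon$, and $\sigma_v$ is revealed at the seeds.

## III. Weak Recovery under Optimal Detection

The results are expressed through a channel with uniform input $g\in G$ and parameter $a\in[0,\infty)^3$. It outputs $h_i=a_ig_i+\sqrt{a_i}N_i$ for $i=1,2,3$, and with probability $\tau$ it also outputs $g_2$. Define

$$
M_i(a)\triangleq\mathbb E\big[\mathbb E[g_i\mid\text{output}]^2\big],\qquad
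\psi(a)\triangleq\mathbb E\tanh^2(a+\sqrt aN),
$$

where the argument of $\psi$ is a scalar. Put $t_i=\tanh(a_i+\sqrt{a_i}N_i)$. Then $M=(1-\tau)M^0+\tau M^1$, where for $\{i,j,k\}=\{1,2,3\}$,

$$
M_i^0=\mathbb E\Big(\frac{t_i+t_jt_k}{1+t_1t_2t_3}\Big)^2,\qquad
M^1=\big(\psi(a_1+a_3),\,1,\,\psi(a_1+a_3)\big).
$$

The Jacobian of $M$ is given by the standard identity [17]

$$
H_{ij}(a)\triangleq\frac{\partial M_i}{\partial a_j}=\mathbb E\big[\operatorname{Cov}(g_i,g_j\mid\text{output})^2\big].\tag{1}
$$

To see it, view $h_j$ as a Brownian motion with drift $g_j$ at time $a_j$. The posterior mean of $g_i$ is then a martingale whose diffusion coefficient is this covariance. In particular, $M$ is nondecreasing and continuously differentiable on $[0,\infty)^3$.

**Lemma 1.** *Let $a\in[0,\infty)^3$ and $I=\{i:a_i>0\}$. Every nonzero $w\in\mathbb R^3$ supported on $I$ satisfies*

$$
w^TH(a)w<\sum_{i\in I}\frac{M_i(a)}{a_i}\,w_i^2 .
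$$

*Proof.* See Appendix A. ∎

Since $H$ is symmetric, $M$ is a gradient. The lemma says that its potential is strictly concave in the variables $(a_1^2,a_2^2,a_3^2)$.

For $0\le\epsilon<1$, define a nondecreasing map of $[0,1]^3$ by

$$
\Psi_\epsilon(m)\triangleq\epsilon\mathbf 1+(1-\epsilon)M(s*m).
$$

Let $m^*=\lim_L\Psi_0^L(\mathbf 1)$ be the largest fixed point of $\Psi_0$. Let $\beta$ be the largest solution in $[0,1]$ of

$$
\beta=\tau+(1-\tau)\psi(s_2\beta).\tag{2}
$$

Finally, define a matrix and its largest eigenvalue:

$$
K\triangleq\begin{bmatrix}s_1&\beta s_3\\ \beta s_1&s_3\end{bmatrix},\qquad
\gamma\triangleq\frac{s_1+s_3+\sqrt{(s_1-s_3)^2+4\beta^2s_1s_3}}2 .
$$

**Lemma 2.** *For $\epsilon>0$, the map $\Psi_\epsilon$ has a unique fixed point $m^\epsilon$, and $m^\epsilon\downarrow m^*$ as $\epsilon\downarrow0$. If $\gamma\le1$, then $m^*=(0,\beta,0)$. If $\gamma>1$, then $m_1^*>0$.*

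*Proof.* See Appendix B. ∎

**Theorem 1.** *If $d_n\to\infty$, weak recovery of $x$ is possible when $\gamma>1$ and impossible when $\gamma\le1$. If $\gamma\ne1$, there is a constant $d_0(r,\tau)$ such that the same conclusion holds whenever $d_n\ge d_0$, and in particular at constant degree.*

*Proof.* See Appendix E. ∎

**Theorem 2.** *Let $d_n\to\infty$, and let $\kappa\in\{1,2,3\}$ be the number of indices $i$ with $r_im_i^*=r_1m_1^*$. Then*

$$
\frac{(m_1^*)^2}{\kappa}\le\liminf V_n\le\limsup V_n\le(m_1^*)^2 .
$$

*In particular, $V_n\to(m_1^*)^2$ if $\kappa=1$. This limit also holds whenever $\tau=0$ and $r_1\notin\{r_2,r_3\}$.*

*Proof.* See Appendix D. ∎

**Remark 1.** The factor $\kappa$ accounts for ties. For example, if $\tau=0$ and $r_1=r_2$, the graph does not indicate which of the two labels is $x$.

**Corollary 1.** *Let $d_n\to\infty$ and $s_1,s_3<1$.*

- *If $s_1+s_3\le1$, weak recovery of $x$ is impossible, even when $y$ is known.*
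- *If $s_1+s_3>1$, it is possible if and only if*

$$
\tau>\frac{\beta_c-\psi(s_2\beta_c)}{1-\psi(s_2\beta_c)},\qquad
\beta_c\triangleq\sqrt{\frac{(1-s_1)(1-s_3)}{s_1s_3}} .
$$

*In the second case, it is possible with $y$ entirely unknown if and only if $\psi(s_2\beta_c)>\beta_c$.*

*Proof.* Since $\gamma\le s_1+s_3$, the first claim follows from Theorem 1. In the second case $0<\beta_c<1$, and $\gamma>1$ is equivalent to $\beta>\beta_c$. The function $b\mapsto\tau+(1-\tau)\psi(s_2b)-b$ is nonnegative at $0$ and nonpositive at $1$. It either equals $\tau-b$ or is strictly concave, by (4) below. Hence it is positive at $b\in(0,1)$ exactly when $b<\beta$. Take $b=\beta_c$. ∎

## IV. Belief Propagation Results

Belief propagation keeps a message $\mu_{v\to u}\in[-1,1]^3$ on each directed edge, initially zero. An update replaces it by the mean of the distribution on $G$ proportional to

$$
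\mathbb 1\{g\text{ agrees with what is revealed at }v\}\prod_{v'\sim v,\ v'\ne u}\Big(1+d^{-1/2}\,g^T(r*\mu_{v'\to v})\Big).
$$

After $L-1$ parallel updates, the output $\hat\sigma_v$ is computed by the same rule using all neighbors of $v$. The cost of each update is linear in the size of the graph.

**Theorem 3.** *Let $d_n\to\infty$ and $0<\epsilon<1$. For every $r$ and $\tau$, belief propagation on $\mathcal O^\epsilon$ attains the minimum mean squared error:*

$$
\lim_{L\to\infty}\lim_{n\to\infty}\mathbb E(x_v-\hat\sigma_{v,1})^2
=\lim_{n\to\infty}\mathbb E\big(x_v-\mathbb E[x_v\mid\mathcal O^\epsilon]\big)^2=1-m_1^\epsilon .
$$

*Proof.* See Appendix C. ∎

**Remark 2.** By Lemma 2, the accuracy of this algorithm stays bounded away from zero as $\epsilon\downarrow0$ exactly when $\gamma>1$. The estimator without seeds in Appendix D searches over the labels of about $\epsilon n$ nodes. We do not claim a polynomial-time algorithm without seeds.

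## V. Discussion & Numerical Results

The converse has three steps:

1. Bound the accuracy on the graph by that on a tree with revealed leaves.
2. Show that the tree recursion approaches $\Psi_0$, whose largest fixed point is given by Lemma 2.
3. Show that the remaining information about $x$ contracts to zero at fixed degree.

Achievability has two:

1. Deduce from uniqueness of the fixed point that belief propagation with seeds is optimal.
2. Guess the seeds, and choose among the guesses using held-out edges.

The table illustrates Corollary 1 for $s_1=s_3<1$. In every row, a two-community model with the same $s_1$ would not permit weak recovery. The last column is the sufficient condition $s_2>1/(1-\beta_c)$, which follows from $\psi(a)\ge a/(1+a)$.

| $s_1=s_3$ | Critical $\tau$ when $s_2=0$ | No revealed labels are needed if |
|---|---|---|
| 0.55 | 9/11 | $s_2>5.5$ |
| 0.60 | 2/3 | $s_2>3$ |
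| 0.75 | 1/3 | $s_2>1.5$ |
| 0.90 | 1/9 | $s_2>1.125$ |

The constant $d_0$ depends on $r$ and $\tau$, so Theorem 1 does not give the exact threshold at a fixed degree. A restriction to large degree is to be expected, since four disassortative communities can be recovered below the Kesten–Stigum threshold at small degree [7]. The binary alphabet also matters. A ternary auxiliary label would include six symmetric communities, for which reconstruction on the tree occurs below that threshold [8].

## VI. Conclusion

An auxiliary label that is independent of the communities can decide whether they are detectable. At large degree, its own signal and its revealed values enter the threshold through the single number $\beta$, which determines how much of the interaction signal can be used. Belief propagation with an arbitrarily small fraction of seeds reaches this threshold.

## Appendix A: Proof of Lemma 1

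**Lemma 3.** *For scalars $a>0$ and $b\ge0$:*

1. $a/(1+a)\le\psi(a)\le a$;
2. $\psi'(a+b)^2\le\psi'(2a)\psi'(2b)$;
3. $(1+a/2)\psi'(a)\ge(1+a)\psi'(2a)$;
4. $\psi(a)-a\psi'(a)>a^2\psi'(2a)$.

*Proof.* Let $Z=\sqrt aN$. For bounded $f$,

$$
\mathbb Ef(a+Z)=e^{-a/2}\,\mathbb E[e^Zf(Z)].\tag{3}
$$

The function $\operatorname{sech}^3$ is the characteristic function of a symmetric variable $\Omega$, a sum of three independent hyperbolic secant variables. The scalar form of (1), followed by (3), gives

$$
\psi'(a)=\mathbb E\operatorname{sech}^4(a+Z)=e^{-a/2}\,\mathbb E\operatorname{sech}^3Z=\mathbb E\,e^{-a(1+\Omega^2)/2}.\tag{4}
$$

Thus $\psi'\le1$. Also, $1-\psi(a)$ is the minimum mean squared error for a uniform sign in Gaussian noise, so it is at most the linear estimation error $1/(1+a)$. This proves part 1.

Part 2 is the Cauchy–Schwarz inequality applied to (4). Part 3 follows from $\psi'(a)\ge e^{a/2}\psi'(2a)$ and $(1+a/2)e^{a/2}\ge1+a$.

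For part 4, put $T=\tanh Z$. Differentiating (4) by the heat equation gives

$$
-\psi''(a)=e^{-a/2}\,\mathbb E[(2-6T^2)\operatorname{sech}^3Z].
$$

Since $T^2\le ZT$, Gaussian integration by parts gives

$$
\mathbb E[T^2\operatorname{sech}^3Z]\le\mathbb E[ZT\operatorname{sech}^3Z]=a\,\mathbb E[(1-4T^2)\operatorname{sech}^3Z].
$$

Combining the last two displays,

$$
-\frac{\psi''(a)}{\psi'(a)}\ge\rho(a)\triangleq2-\frac{6a}{1+4a}=\frac{2(1+a)}{1+4a}.
$$

By (4), $-\psi''$ is convex. With $b=2a/3$, Jensen's inequality and the last bound yield

$$
\psi(a)-a\psi'(a)=\int_0^a-z\psi''(z)\,dz\ge-\frac{a^2}2\psi''(b)\ge a^2e^{F(b)}\psi'(2a),
$$

where $F(b)=\log(\rho(b)/2)+\int_b^{3b}\rho$. Finally, $F(0)=0$ and

$$
F'(b)=1+\frac1{1+b}+\frac9{2(1+12b)}-\frac{11}{2(1+4b)}
=\frac{(1-8b)^2+48b^3}{(1+b)(1+4b)(1+12b)}>0 .
$$

This proves part 4. ∎

The inequality in Lemma 1 is linear in $M$, so it suffices to treat $\tau=1$ and $\tau=0$.

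For $\tau=1$, Cauchy–Schwarz gives

$$
w^THw=\psi'(a_1+a_3)(w_1+w_3)^2\le(a_1+a_3)\psi'(a_1+a_3)\sum_{i\in I\setminus\{2\}}\frac{w_i^2}{a_i}.
$$

If $(w_1,w_3)\ne0$, the claim follows from part 4 of Lemma 3. Otherwise it reads $0<w_2^2/a_2$.

Now let $\tau=0$. By symmetry, condition on $g=\mathbf 1$, so that $t_i=\tanh h_i$. Put

$$
z_i=t_i^2,\qquad \psi_i=\mathbb Ez_i=\psi(a_i),\qquad D=1+t_1t_2t_3 .
$$

By (3), given $z=(z_1,z_2,z_3)$, the signs of the $t_i$ are independent and positive with probabilities $(1+|t_i|)/2$. Consequently,

$$
\mathbb E[D^{-2}\mid z]=\frac1{1-z_1z_2z_3},\qquad \mathbb E[D^{-4}\mid z]=\chi(|t_1t_2t_3|),
$$

where $\chi(b)=\frac12[(1+b)^{-3}+(1-b)^{-3}]$ is increasing on $[0,1)$.

*Off-diagonal entries.* The posterior covariance of $g_1$ and $g_2$ is $t_3(1-z_1)(1-z_2)/D^2$. Since $\chi(|t_1t_2t_3|)\le\chi(|t_1t_2|)$,

$$
H_{12}\le\psi_3\,\mathbb E\frac{(1-z_1)^2(1-z_2)^2}{(1+t_1t_2)^4}
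=\psi_3\,\psi'(a_1+a_2)\le\psi_3\sqrt{\psi'(2a_1)\psi'(2a_2)}.\tag{5}
$$

The equality holds because the fraction is $\operatorname{sech}^4(h_1+h_2)$.

*Diagonal entries.* The posterior variance of $g_1$ is $(1-z_1)(1-z_2z_3)/D^2$. Therefore

$$
M_1=1-\mathbb E\frac{(1-z_1)(1-z_2z_3)}{1-z_1z_2z_3}
=\psi_1+\mathbb E\frac{z_2z_3(1-z_1)^2}{1-z_1z_2z_3}\ge\psi_1+\psi_2\psi_3\psi'(a_1).\tag{6}
$$

The same variance equals $\operatorname{sech}^2(h_1+h')$, where $\tanh h'=t_2t_3$. Given $|h'|=\ell$, we have $h'=\pm\ell$ with probabilities $e^{\pm\ell}/(2\cosh\ell)$. By (3) and (4),

$$
\begin{aligned}
\mathbb E[\operatorname{sech}^4(h_1+h')\mid\ell]
&=\operatorname{sech}\ell\cdot e^{-a_1/2}\,\mathbb E\operatorname{sech}^3(\ell+\sqrt{a_1}N)\\
&=\operatorname{sech}\ell\cdot\mathbb E\big[\cos(\ell\Omega)e^{-a_1(1+\Omega^2)/2}\big]\le\operatorname{sech}\ell\cdot\psi'(a_1).
\end{aligned}
$$

Since $\operatorname{sech}\ell=\sqrt{1-z_2z_3}\le1-z_2z_3/2$, we obtain $H_{11}\le(1-\psi_2\psi_3/2)\psi'(a_1)$. For $a_1>0$, combine this with (6) and parts 3 and 4 of Lemma 3:

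$$
\begin{aligned}
M_1-a_1H_{11}&\ge\psi(a_1)-a_1\psi'(a_1)+(1+a_1/2)\psi'(a_1)\psi_2\psi_3\\
&>\psi'(2a_1)\big(a_1^2+(1+a_1)\psi_2\psi_3\big).
\end{aligned}
$$

Dividing by $a_1$ and using part 1,

$$
\frac{M_1}{a_1}-H_{11}>\psi'(2a_1)\Big(\psi_1+\frac{\psi_2\psi_3}{\psi_1}\Big).\tag{7}
$$

*The quadratic form.* The bounds (5) and (7) hold under every permutation of the indices. Put $P=\psi_1\psi_2\psi_3$. Let $\xi_i=|w_i|\sqrt{\psi'(2a_i)}/\psi_i$ for $i\in I$, and $\xi_i=0$ otherwise. Then

$$
\sum_{i\in I}\frac{M_i}{a_i}w_i^2-w^THw>\sum_i(\psi_i^3+P)\xi_i^2-2P\sum_{i<j}\xi_i\xi_j .
$$

The matrix of the form on the right has nonnegative principal minors of orders one and two. Its determinant is

$$
P\big(\psi_1^3\psi_2^3+\psi_1^3\psi_3^3+\psi_2^3\psi_3^3-3P^2\big),
$$

which is nonnegative by the arithmetic–geometric mean inequality. The form is therefore positive semidefinite. ∎

## Appendix B: Proof of Lemma 2

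For distinct $a,a'\in[0,\infty)^3$, let $I$ be the support of $a+a'$. For $0<t<1$, define $a_i(t)=\sqrt{ta_i^2+(1-t)a_i'^2}$ and

$$
\varphi(t)=\sum_{i\in I}(a_i^2-a_i'^2)\,\frac{\epsilon+(1-\epsilon)M_i(a(t))}{a_i(t)} .
$$

With $w=2\,da(t)/dt$, Lemma 1 gives

$$
2\varphi'(t)=(1-\epsilon)w^TH(a(t))w-\sum_{i\in I}\frac{\epsilon+(1-\epsilon)M_i(a(t))}{a_i(t)}w_i^2<0 .\tag{8}
$$

*Uniqueness.* A fixed point exists by monotone iteration. Suppose that $\epsilon>0$ and $m\ne m'$ are fixed points. Then $a=s*m$ and $a'=s*m'$ are distinct, and both have support $\{i:s_i>0\}$. The fixed point equations give

$$
\varphi(0)=\varphi(1)=\sum_{i\in I}(a_i^2-a_i'^2)/s_i,
$$

which contradicts (8).

Since $\Psi_\epsilon$ is nondecreasing in $\epsilon$, the points $m^\epsilon\ge m^*$ decrease as $\epsilon\downarrow0$. Their limit is a fixed point of $\Psi_0$, so it equals $m^*$.

*The point $m^\circ=(0,\beta,0)$.* We have $M(0,b,0)=(0,\tau+(1-\tau)\psi(b),0)$. Hence $m^\circ$ is a fixed point of $\Psi_0$, and $m^*\ge m^\circ$. By part 1 of Lemma 3, $\beta=0$ forces $\tau=0$ and $s_2\le1$.

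At $a^\circ=s*m^\circ$, the input $g_1$ is independent of the pair formed by $g_2$ and the output. Thus (1) gives $H_{11}=H_{33}=1$ and $H_{13}=\beta$. Since $M_1$ and $M_3$ vanish on the second axis, as $a\to a^\circ$,

$$
M_1(a)=a_1+\beta a_3+o(a_1+a_3),\qquad M_3(a)=\beta a_1+a_3+o(a_1+a_3).\tag{9}
$$

From now on let $a=s*m^*$. If $a_1=a_3=0$, then $m^*_1=m^*_3=0$ and $m_2^*$ solves (2), so $m^*=m^\circ$.

*If $m^*\ne m^\circ$, then $\gamma>1$.* In this case $(a_1,a_3)\ne0$. Apply (8) with $a'=a^\circ$ and $\epsilon=0$ to get $\varphi(0^+)>\varphi(1)$.

Consider the term $i=2$, if it is present. When $\beta>0$, it has the same value at both ends. When $\beta=0$, the matrix $H(0)$ is the identity, so the term is $a_2^2$ at $0^+$ and $a_2^2/s_2\ge a_2^2$ at $1$. The strict inequality therefore holds for the sum of the other terms. By (9), it reads

$$
a_1^2+2\beta a_1a_3+a_3^2>s_1(m_1^*)^2+s_3(m_3^*)^2 .
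$$

With $\xi_i=\sqrt{s_i}\,m_i^*$, this is

$$
s_1\xi_1^2+2\beta\sqrt{s_1s_3}\,\xi_1\xi_3+s_3\xi_3^2>\xi_1^2+\xi_3^2 .
$$

The form on the left has largest eigenvalue $\gamma$, so $\gamma>1$.

*If $\gamma>1$, then $m_1^*>0$.* When $\beta=0$, we have $s_3\le s_2\le1$, so $s_1=\gamma>1$. The equation $b=\psi(s_1b)$ then has a positive solution, and $(b,0,0)$ is a fixed point.

When $\beta>0$, suppose that $m_1^*=0$. Then $a_1=0$, and

$$
0=M_1(0,a_2,a_3)=\big(\tau+(1-\tau)\psi(a_2)\big)\psi(a_3)\ge\beta\psi(a_3).
$$

Thus $a_3=0$, and $m^\epsilon\to m^*=m^\circ$. By (9), the positive vector $w=(m_1^\epsilon,m_3^\epsilon)$ satisfies $w\ge(1-o(1))Kw$ as $\epsilon\downarrow0$. A nonnegative matrix with this property has spectral radius at most $1$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

Let $0\le\epsilon<1$. Consider a random tree whose root has a uniform label in $G$. A node with label $g$ has a Poisson$(d)$ number of children. Their labels are independent, and equal $g'$ with probability $\frac14(1+d^{-1/2}\sum_ir_ig_ig_i')$. Labels are revealed as in $\mathcal O^\epsilon$.

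Let $\mu^{L,-}$ be the posterior mean of the root label, given the tree to depth $L$ and what is revealed at depths less than $L$. Let $\mu^{L,+}$ be the posterior mean when all labels at depth $L$ are also given. Put $m_i^{L,\pm}=\mathbb E(\mu_i^{L,\pm})^2$, so that $m^{0,-}=0$ and $m^{0,+}=\mathbf 1$. By the Markov property, $m^{L,+}$ is nonincreasing in $L$.

Multiplying all labels by a fixed element of $G$ preserves the model. Hence, for either posterior mean,

$$
\mu\overset{\text{law}}=g*\mu\quad(g\in G),\qquad \mathbb E\mu_i=0,\qquad
\mathbb E[\sigma_{\text{root},i}\,\mu_j]=\mathbb E[\mu_i\mu_j]=m_i\mathbb 1\{i=j\}.\tag{10}
$$

**Lemma 4.** *For fixed $L$, as $d\to\infty$, we have $m^{L,-}\to\Psi_\epsilon^L(0)$ and $m^{L,+}\to\Psi_\epsilon^L(\mathbf 1)$.*

*Proof.* Fix a sign and omit it. Under a reference law $\mathbb Q$, let the root have a Poisson$(d)$ number of children, whose observed subtrees are independent copies of the depth-$L$ observation. Let $\mu^{(k)}$ be the posterior mean of child $k$, and put $\theta^{(k)}=d^{-1/2}r*\mu^{(k)}$. Given root label $g$, the true law of these observations has density

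$$
\Lambda_g=\prod_k\big(1+g^T\theta^{(k)}\big)
$$

with respect to $\mathbb Q$.

What is revealed at the root confines its label to a set $E\subseteq G$. Give weight $\pi_E=(1-\epsilon)(1-\tau)$ to $E=G$, weight $(1-\epsilon)\tau$ to each of the two sets $\{g_2=\pm1\}$, and weight $\epsilon$ to each singleton. Bayes' rule gives

$$
m_i^{L+1}=\sum_E\pi_E\,\mathbb E_{\mathbb Q}\frac{\big(\sum_{g\in E}g_i\Lambda_g\big)^2}{4\sum_{g\in E}\Lambda_g}.\tag{11}
$$

Suppose inductively that $s*m^L\to a$. Each $\theta^{(k)}$ is $O(d^{-1/2})$. By (10) and the central limit theorem, $\sum_k\theta^{(k)}$ converges in law to $\xi\sim\mathcal N(0,\operatorname{diag}a)$. Also, in probability, $\sum_k(g^T\theta^{(k)})^2\to\sum_ia_i$ and $\sum_k\|\theta^{(k)}\|^3\to0$. Expanding the logarithm shows that, jointly in $g$,

$$
\Lambda_g\Rightarrow\exp\Big(g^T\xi-\tfrac12\sum_ia_i\Big).
$$

These are the likelihood ratios of the Gaussian outputs of Section III.

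The integrands in (11) are continuous and at most $\sum_g\Lambda_g$. They are uniformly integrable because $\mathbb E_{\mathbb Q}\Lambda_g^2=\exp(\sum_is_im_i^L)$ is bounded. Hence $m^{L+1}\to\epsilon\mathbf 1+(1-\epsilon)M(a)$. ∎

**Lemma 5.** *Fix $L\ge1$ and distinct nodes $u,v$. Let $U$ be the set of nodes at distance less than $L$ from $\{u,v\}$. The graph can be coupled with two independent trees so that, with probability $1-o(1)$:*

1. *The balls of radius $L$ around $u$ and $v$ are disjoint and equal the two trees to depth $L$, including labels and revealed information.*
2. *Given $\mathcal O^\epsilon$ and all labels outside $U$, the law of $(\sigma_u,\sigma_v)$ is within $o(1)$ in total variation of the product of the two "$+$" posteriors.*

*Proof.* With probability $1-o(1)$, each label is taken by $n/4+O(n^{2/3})$ nodes. Condition on such labels and explore the balls breadth first. The trees have expected size $O(d^L)=n^{o(1)}$, so we may stop if more than $n^{1/10}$ nodes are met.

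At each step, the numbers of new neighbors with each label are independent binomials. They are within $O(dn^{-1/3}+d^2/n)$ in total variation of the Poisson variables of the tree. The probability of any further edge among the nodes met is $O(dn^{-4/5})$. The total error is $o(1)$, which proves part 1.

The conditional law of the labels in $U$ is proportional to a product of three terms: the indicator of agreement with the revealed information, the factors $p_{v'v''}$ of edges meeting $U$, and the factors $1-p_{v'v''}$ of non-edges meeting $U$. The first two give the product of the tree posteriors.

Whatever the label of $v'\in U$, we have $\sum_{v''\notin U}p_{v'v''}=d+O(dn^{-1/3})$. The pairs inside the balls contribute $O(dn^{-4/5})$ in total. So the third term is $\exp(-d|U|+o(1))$, uniformly in the labels of $U$. This proves part 2. ∎

Part 2, Jensen's inequality and (10) imply, for fixed $c\in\mathbb R^3$,

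$$
\begin{aligned}
\mathbb E\big[\mathbb E[x_v\mid\mathcal O^\epsilon]^2\big]&\le m_1^{L,+}+o(1),\\
\mathbb E\Big[\mathbb E\Big[\sum_ic_i\sigma_{u,i}\sigma_{v,i}\Bigm|\mathcal O^\epsilon\Big]^2\Big]&\le\sum_ic_i^2(m_i^{L,+})^2+o(1).
\end{aligned}\tag{12}
$$

On a tree, belief propagation computes $\mu^{L,-}$. Write $\sigma^i,\hat\sigma^i\in\mathbb R^n$ for the $i$-th coordinates of the labels and of the outputs. By part 1, distinct nodes contribute asymptotically independent terms to their inner products. Chebyshev's inequality and (10) show that, in probability,

$$
\tfrac1n(\hat\sigma^i)^T\hat\sigma^j\ \text{ and }\ \tfrac1n(\hat\sigma^i)^T\sigma^j\ \text{ both equal }\ m_i^{L,-}\mathbb 1\{i=j\}+o(1).\tag{13}
$$

Now let $d_n\to\infty$ and $\epsilon>0$. By (13) and Lemma 4, the error of belief propagation tends to $1-\Psi_\epsilon^L(0)_1$. By (12), the minimum error is at least $1-\Psi_\epsilon^L(\mathbf 1)_1-o(1)$. As $L\to\infty$, both iterates converge monotonically to fixed points, and these equal $m^\epsilon$ by Lemma 2. ∎

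## Appendix D: Proof of Theorem 2

For the upper bound, use (12) with $\epsilon=0$ and $c=(1,0,0)$, apply Lemma 4, and let $L\to\infty$.

For the lower bound, assume $m_1^*>0$. For $n\times n$ matrices, write $\langle B,B'\rangle=n^{-2}\sum_{u,v}B_{uv}B'_{uv}$ and $\|B\|^2=\langle B,B\rangle$. Below, $C$ and $c_0$ are positive constants that depend only on $r$ and $\tau$.

*Step 1: Continuity.* Let $m^*(\delta)$ be the largest fixed point of $\Psi_0$ when $s$ is replaced by $(1-\delta)s$. We claim that $m^*(\delta)\to m^*$ as $\delta\downarrow0$.

Let $I$ be the support of $s*m^*$. For $a$ supported on $I$, consider the equations

$$
a_i/s_i=(1-\delta)M_i(a),\qquad i\in I.
$$

At $\delta=0$ they are solved by $s*m^*$, where their Jacobian is positive definite by Lemma 1. The implicit function theorem gives solutions $a(\delta)\to s*m^*$. The point $m=M(a(\delta))$ satisfies $(1-\delta)s*m\ge a(\delta)$, and hence $M((1-\delta)s*m)\ge m$. Monotone iteration gives $m\le m^*(\delta)\le m^*$, which proves the claim.

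*Step 2: Candidates.* Fix $\eta\in(0,1)$. Move each edge of $A$ independently with probability $\delta$ to a graph $A''$, and call the remainder $A'$. Then $A'$ follows the model with parameters $(1-\delta)d$ and $\sqrt{1-\delta}\,r$. Choose the following in order:

- $\delta>0$ such that $m^*(\delta)\ge m^*-\eta\mathbf 1$.
- $\epsilon>0$ such that $m^\epsilon\le m^*+\eta\mathbf 1$ and $2\epsilon\log4<c_0\delta\eta^2$, with $c_0$ from Step 3.
- $L$ such that the limit $\hat m$ of $m^{L,-}$, for $A'$ with seed rate $\epsilon$, is entrywise within $2\eta$ of $m^*$.

The last choice is possible because the unique fixed point for $A'$ lies between $m^*(\delta)$ and $m^\epsilon$.

Draw a set $S$ containing each node independently with probability $\epsilon$. For each of the $4^{|S|}$ labelings of $S$, run belief propagation on $A'$ with that labeling as the seeds, overriding any revealed $y_v$ on $S$. Form the candidate

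$$
B=\sum_ir_i\hat\sigma^i(\hat\sigma^i)^T.
$$

Let $B_\circ$ be the candidate from the true labeling. By (13), in probability,

$$
\|B_\circ-R\|^2\to\sum_is_i(1-\hat m_i^2).\tag{14}
$$

*Step 3: Selection.* Let $Y_{uv}=(nA''_{uv}/\delta-d)/\sqrt d$ for $u\ne v$, and $Y_{vv}=0$. Let $\hat B$ be the candidate that maximizes $2\langle B,Y\rangle-\|B\|^2$. It is computed from $\mathcal O$ and independent randomness.

Condition on the labels, the revealed set, $S$ and $A'$. This fixes all candidates, whose entries are bounded by $\|r\|_1$. With probability $1-o(1)$, $|S|\le2\epsilon n$ and $A'$ has at most $nd$ edges.

The variables $A''_{uv}$, $u<v$, are conditionally independent with means

$$
\frac{\delta p_{uv}(1-A'_{uv})}{1-(1-\delta)p_{uv}}.
$$

So $\langle B,Y\rangle$ has mean $\langle B,R\rangle+O(d^{3/2}/n)$. Its variance is at most $C/(\delta n)$, and so is the range of each independent summand. By Bernstein's inequality, it deviates from its mean by more than $\eta$ with probability at most $2e^{-c_0\delta\eta^2n}$. A union bound over the candidates shows that, with probability $1-o(1)$,

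$$
\|\hat B-R\|^2\le\|B_\circ-R\|^2+5\eta.\tag{15}
$$

*Step 4: The selected candidate is close to $B_\circ$.* Let $\bar R=\mathbb E[R\mid\mathcal O^\epsilon]$, with seed set $S$. By (12) and Lemmas 2 and 4,

$$
\mathbb E\|\bar R-R\|^2\ge\sum_is_i\big(1-(m_i^\epsilon)^2\big)-o(1).
$$

Both $\hat B$ and $B_\circ$ are functions of $\mathcal O^\epsilon$ and the independent randomness of the split. For either matrix $B$, therefore,

$$
\mathbb E\|B-R\|^2=\mathbb E\|B-\bar R\|^2+\mathbb E\|\bar R-R\|^2 .
$$

All these norms are bounded, so (14) and (15) pass to expectations. Thus $\mathbb E\|B-\bar R\|^2\le C\eta+o(1)$ for both matrices, and

$$
\mathbb E\|\hat B-B_\circ\|^2\le C\eta+o(1).\tag{16}
$$

*Step 5: Extracting $x$.* Since $r_1m_1^*\ne0$, there is a polynomial $f$, independent of $\eta$, that equals $1$ at $r_1m_1^*$ and vanishes at $0$ and at every $r_im_i^*\ne r_1m_1^*$. Put $X=nf(\hat B/n)$ and $X_\circ=nf(B_\circ/n)$. Expanding the powers of $B_\circ$ and using (13), in probability,

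$$
\langle X_\circ,xx^T\rangle\to\hat m_1f(r_1\hat m_1),\qquad \|X_\circ\|^2\to\sum_if(r_i\hat m_i)^2 .
$$

The matrices $\hat B/n$ and $B_\circ/n$ have bounded spectral norm, so $\|X-X_\circ\|\le C\|\hat B-B_\circ\|$. By (16),

$$
\mathbb E\langle X,xx^T\rangle\ge m_1^*-C\sqrt\eta-o(1),\qquad \mathbb E\|X\|^2\le\kappa+C\sqrt\eta+o(1).
$$

Since $X$ uses only $\mathcal O$ and independent randomness,

$$
\mathbb E\langle X,xx^T\rangle=\mathbb E\big\langle X,\mathbb E[xx^T\mid\mathcal O]\big\rangle\le\sqrt{\mathbb E\|X\|^2\,(V_n+1/n)} .
$$

Letting $n\to\infty$ and then $\eta\downarrow0$ proves the lower bound.

*The case $\tau=0$.* It remains to show that $\kappa=1$ if $m_1^*>0$ and $r_1\notin\{r_2,r_3\}$. By (6),

$$
M_1-M_2=\mathbb E\frac{(z_1-z_2)(1-z_3)}{1-z_1z_2z_3}.
$$

This vanishes at $a_1=a_2$. The integrand increases in $z_1$, and $z_1$ is stochastically increasing in $a_1$. So $a_1\ge a_2$ implies $M_1\ge M_2$, and likewise for any pair of indices.

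If $r_1m_1^*=r_jm_j^*=\lambda\ne0$, then $a_i=|\lambda r_i|$ and $m_i^*=|\lambda/r_i|$ for $i\in\{1,j\}$. These are ordered oppositely unless $|r_1|=|r_j|$. The signs of $r_1$ and $r_j$ agree, so $r_1=r_j$. ∎

## Appendix E: Proof of Theorem 1

For $d_n\to\infty$, the theorem follows from Theorem 2 and Lemma 2.

*Achievability for $d_n\ge d_0$.* Suppose that $\gamma>1$ and no $d_0$ works. Then there are increasing $n_k$ and degrees in $[k,n_k^{1/k}]$ for which $V_{n_k}\le1/k$. These degrees extend to a sequence $d_n\to\infty$ with $d_n=n^{o(1)}$, contradicting Theorem 2.

*Converse for $d_n\ge d_0$.* Let $\epsilon=0$.

**Lemma 6.** *Write $m=m^{L,+}$, $m'=m^{L+1,+}$ and $b=m_2'+2\sqrt{m_1'm_3'}$. For a constant $C$ depending only on $r$,*

$$
\begin{bmatrix}m_1'\\ m_3'\end{bmatrix}\le
\left(\begin{bmatrix}s_1&bs_3\\ bs_1&s_3\end{bmatrix}+\frac C{\sqrt d}\,\mathbf J\right)
\begin{bmatrix}m_1\\ m_3\end{bmatrix}.
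$$

*Proof.* We prove the first row, as the second is symmetric. In (11), put $Z_E=\frac14\sum_{g\in E}\Lambda_g$, and let $\nu$ be the mean of $g\in E$ under weights proportional to $\Lambda_g$. Then

$$
m_1'=\sum_E\pi_E\,\mathbb E_{\mathbb Q}\phi_E^2,\qquad \phi_E=\sqrt{Z_E}\,\nu_1 .
$$

Let $\iota\theta=(-\theta_1,\theta_2,-\theta_3)$. By (10), applying $\iota$ to each child according to an independent fair coin preserves the law of the $\theta^{(k)}$. Applying it to all children changes the sign of $\phi_E$, because every $E$ of positive weight is invariant under $\iota$. So $\phi_E$ has mean zero over the coins.

The Poincaré inequality on the discrete cube bounds its second moment by the sum, over the children, of the expected squared half-differences under one flip. The number of children is Poisson$(d)$, so that sum equals $d$ times the contribution of one added independent child $\theta$:

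$$
\mathbb E_{\mathbb Q}\phi_E^2\le d\;\mathbb E_{\mathbb Q}\mathbb E_\theta\Big(\frac{\phi_E[\theta]-\phi_E[\iota\theta]}2\Big)^2,\qquad
\phi_E[\theta]=\sqrt{Z_E}\,\frac{\nu_1+\theta_1+\nu_3\theta_2+\nu_2\theta_3}{\sqrt{1+\nu^T\theta}} .
$$

Here $\|\theta\|_1\le\|r\|_1/\sqrt d\le1/2$, so the last fraction has uniformly bounded second derivatives. The half-difference therefore equals

$$
\sqrt{Z_E}\,\Big[\big(1-\tfrac12\nu_1^2\big)\theta_1+\big(\nu_2-\tfrac12\nu_1\nu_3\big)\theta_3+O\big(d^{-1/2}(|\theta_1|+|\theta_3|)\big)\Big].
$$

By (10), $d\,\mathbb E[\theta_i\theta_j]=s_im_i\mathbb 1\{i=j\}$. Hence

$$
\mathbb E_{\mathbb Q}\phi_E^2\le\mathbb E_{\mathbb Q}\Big[Z_E\Big(s_1m_1+(\nu_2^2+2|\nu_1\nu_3|)s_3m_3+Cd^{-1/2}(m_1+m_3)\Big)\Big].
$$

The weights $\pi_EZ_E\,d\mathbb Q$ form the true law of the observation, under which $\nu=\mu^{L+1,+}$. Summing over $E$ and applying Cauchy–Schwarz to $|\nu_1\nu_3|$ proves the lemma. ∎

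Now let $\gamma<1$, and choose $\eta>0$ such that $K+\eta\mathbf J$ has spectral radius less than $1$. By Lemma 2, $\Psi_0^L(\mathbf 1)\to(0,\beta,0)$. By Lemma 4, for any $\eta'>0$ there are $L_0$ and $d_0$ such that

$$
m^{L_0,+}\le(0,\beta,0)+\eta'\mathbf 1\qquad\text{for all }d\ge d_0 .
$$

By monotonicity in $L$, the same bound holds for all $L\ge L_0$.

For $\eta'$ small and $d_0$ large, the matrix in Lemma 6 is then entrywise at most $K+\eta\mathbf J$ for all $L\ge L_0$. Thus $m_1^{L,+}\to0$ as $L\to\infty$, uniformly in $d\ge d_0$. By (12), $V_n\le(m_1^{L,+})^2+o(1)$ for each fixed $L$. Hence $V_n\to0$. ∎
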